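# Source Separation with Side Information Under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study the separation of a linear mixture when the law of each source and its own side information is known, but the dependence between the sources is not. For one fixed measurement matrix, we require the mean-squared error to vanish with the noise, uniformly over all joint laws with the given marginals.

Our main theorem covers arbitrary sources with finite second moments that are separable in this sense from the uncompressed mixture. It identifies a number $\Delta$ such that $m$ Gaussian measurements succeed with probability one if $m>\Delta$ and fail with positive probability if $m<\Delta$. We compute $\Delta$ exactly for analytic generative models whose inputs have positive densities, and to within one for self-similar sources satisfying a separation condition.

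For Gaussian mixture models (GMMs), we find the decay exponent of the minimax error for every measurement matrix. Consider two generic GMMs with at least two components each, innovation ranks $r_1,r_2\ge1$, and full-rank side information of dimensions $\ell_1,\ell_2$. They can be separated from a rank-$m$ measurement if and only if $m>r_1+r_2+\min\{r_1+\ell_1,r_2+\ell_2\}$, whereas $m>r_1+r_2$ suffices under independence. Side information that identifies the mixture component removes this extra cost.

## I. INTRODUCTION

Recovering several signals from their sum requires a model for each of them. These models are usually learned from data in which each source appears alone:

- *Art investigation*: the X-ray of a double-sided panel is separated with models trained on single-sided panels [1], [2], although its two sides share one piece of wood.
- *Music*: instruments are modeled from solo recordings, although in an ensemble they play in time and in tune.

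Such data determine the law of each source and say nothing about their dependence. Sabetsarvestani, Renna, Kiraly and Rodrigues [1] fill this gap by assuming independence. For GMMs in general position, they show that separation requires the innovation subspaces to intersect trivially and the number of measurements to reach their total dimension. One more measurement then suffices.

Independence cannot simply be dropped. Let $t$ be standard Gaussian, and let $(\mathbf x_1,\mathbf x_2)$ in $\mathbb R^3\times\mathbb R^3$ equal

$$(t\mathbf e_1,\ t\mathbf e_3)\quad\text{or}\quad(-t\mathbf e_2,\ t(\mathbf e_1+\mathbf e_2+\mathbf e_3))$$

with equal probability. Each source is a GMM on two lines. Independent sources with these laws are determined by their sum, which lies in one of four distinct planes. Here, however, the sum is $t(\mathbf e_1+\mathbf e_3)$ in both cases.

Existing guarantees have two limitations in this setting:

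- *Probabilistic guarantees* fix the joint law before the measurement matrix is drawn. They do not protect a given instrument against every dependence.
- *Deterministic guarantees* cover every possible signal. They ignore the marginal laws and typically double the number of measurements.

### A. Contributions

1) For arbitrary sources with finite second moments, we give necessary and sufficient conditions for reliable separation with almost every matrix. They differ by at most one measurement (Theorem 3).
2) We evaluate the threshold by Jacobian ranks for analytic generative models, where no gap remains. For separated self-similar sources, we evaluate it to within one by a single-letter entropy formula (Theorems 4 and 5).
3) For GMMs, we determine the minimax error up to logarithmic factors, over a scale of dependence that runs from independent to arbitrary. A least-squares decoder attains it (Theorem 1).
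4) For generic GMMs with full-rank side information, each shared degree of freedom costs one measurement, up to an explicit limit. With sufficiently many components, no designed matrix avoids this cost (Theorem 2).

### B. Organization

Section II reviews related work, and Section III describes the model and decoder. Section IV states the identifiability conditions, Section V gives examples, and Section VI concludes. Proofs are in the Appendices.

### C. Notation

Vectors and matrices are bold, and $t_+=\max\{t,0\}$. The image of a measure $\tau$ under a map $p$ is $p\tau$. Inequalities between measures hold on all Borel sets. Logarithms are natural. The constant $C$ may change from line to line and never depends on the noise level.

## II. RELATED WORK

### A. Known Joint Law

Wu and Verdú [3] related almost lossless linear compression to the dimension of the source, and Stotz et al. [4] treated separation. Almost sure recovery is possible once $m$ exceeds the modified Minkowski dimension [5] or the Hausdorff dimension [6] of a set carrying the law. GMMs are analyzed in [7], [8] and [1]. In these results, the exceptional set of matrices may depend on the joint law.

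### B. Unknown Joint Law

Almost every matrix is injective on a set of box dimension $d$ when $m>2d$ [9]. Unions of subspaces are treated in [10], and [11] gives both typical and uniform guarantees for convex demixing. Linear estimation under unknown cross-correlation is the subject of covariance intersection [12]. The identifiability theory of additive decoders [13] allows dependent latent variables, but assumes that the mixture already determines them.

### C. Techniques

Kellerer [14] characterized the sets that are null for all measures with given marginals. The equivalence of (b) and (c) in Lemma 1 is an instance of his theorem. Our Lemma 2 combines that duality with Howroyd's proof of Frostman's lemma by weighted coverings [15], [16]. The converse in Theorem 3 uses the energy method of projection theory [16], [17].

A discrete relative of our count appears for Sidon subsets of random sets [18]. There, a small fraction of points can be deleted to remove all additive quadruples as long as a typical point belongs to none.

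## III. PROPOSED SOURCE SEPARATION APPROACH

There are $K\ge1$ sources $\mathbf x_k\in\mathbb R^{n_k}$ with side information $\mathbf y_k\in\mathbb R^{\ell_k}$, where $\ell_k=0$ is allowed. The pair $\mathbf s_k=(\mathbf x_k,\mathbf y_k)$ has a known law $\mu_k$ with $\mathbb E\|\mathbf x_k\|^2<\infty$. We write $\mathbf x,\mathbf y,\mathbf s$ for the stacked vectors.

Given matrices $\mathbf A_k\in\mathbb R^{n\times n_k}$ and $\boldsymbol\Phi\in\mathbb R^{m\times n}$, with $m\ge1$, the decoder observes

$$\Psi\mathbf s+\mathbf n,\qquad \Psi\mathbf s=\Big(\boldsymbol\Phi\sum_k\mathbf A_k\mathbf x_k,\ \mathbf y\Big), \tag{1}$$

where $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf s$. The measurement model of [1] is $K=2$ with $\mathbf A_1=\mathbf A_2=\mathbf I$. Two sources with a known joint law correspond to $K=1$ with $\mathbf A_1=[\mathbf I\ \ \mathbf I]$.

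A *coupling* is a law $\pi$ of $\mathbf s$ with marginals $\mu_1,\dots,\mu_K$. The minimax error is

$$R(\sigma)=\inf_f\ \sup_\pi\ \mathbb E\|\mathbf x-f(\Psi\mathbf s+\mathbf n)\|^2. \tag{2}$$

We call $\boldsymbol\Phi$ *reliable* if $R(\sigma)\to0$ as $\sigma\to0$. Note that the worst coupling may depend on $\boldsymbol\Phi$.

For $\kappa\ge0$ and $\sigma<1$, define $R_\kappa(\sigma)$ by restricting (2) to couplings with

$$\pi\le\sigma^{-\kappa}\,\mu_1\otimes\cdots\otimes\mu_K, \tag{3}$$

and set $R_\infty=R$. The value $\kappa=0$ forces independence. Making two continuous coordinates agree to within $\sigma$ raises their density by a factor of order $1/\sigma$. Thus $\kappa$ counts the degrees of freedom shared at the resolution of the noise.

### A. Geometry of GMM Signals

Suppose that each $\mu_k$ is a finite GMM with positive weights. Let $V_{k,i}$ be the affine support of component $i$ of source $k$. For a tuple of labels $I=(i_1,\dots,i_K)$, put $V_I=\prod_kV_{k,i_k}$. For two tuples, possibly equal, put

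$$L(I,I')=\{(\mathbf s,\mathbf s')\in V_I\times V_{I'}:\Psi\mathbf s=\Psi\mathbf s'\}.$$

The pair $(I,I')$ is *confusable* if this affine space contains a point with $\mathbf s\ne\mathbf s'$. For such a pair we use the following quantities:

- $c_1,\dots,c_{2K}$ are the codimensions of the projections of $L(I,I')$ in the $2K$ factors $V_{k,i_k}$ and $V_{k,i'_k}$.
- $c_{\rm L}$ and $c_{\rm R}$ are the codimensions of its projections in $V_I$ and $V_{I'}$.

Define

$$c(I,I')=\max\{c_1,\dots,c_{2K},\,c_{\rm L}-\kappa,\,c_{\rm R}-\kappa\}. \tag{4}$$

For each confusable pair, choose a projection attaining this maximum. Regard it as an affine subspace of $V_I$ or $V_{I'}$, taking its product with the other factors if necessary. We call these subspaces *exceptional*.

### B. Separating GMM Signals

Let $\eta=\sigma\log(1/\sigma)$, and let $B$ be a sufficiently large constant depending on the model and on $\boldsymbol\Phi$.

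**Algorithm 1** (Separation Algorithm)

1. For each $I$, compute a least-squares fit $\hat{\mathbf s}_I\in V_I$ to the observation.
2. Discard the fit if its residual exceeds $\eta$, or if it lies within $B\eta$ of an exceptional subspace of $V_I$.
3. Return the $\mathbf x$-part of the first remaining fit, projected onto the centered ball of radius $\log(1/\sigma)$. Return $\mathbf 0$ if no fit remains.

## IV. IDENTIFIABILITY CONDITIONS

For general sources, consider pairs of signals with the same side information:

$$\mathcal E=\{(\mathbf s,\mathbf s'):\mathbf y=\mathbf y',\ \mathbf x\ne\mathbf x'\},\qquad \mathbf w=\sum_k\mathbf A_k(\mathbf x_k-\mathbf x'_k).$$

Let $\mathcal E_{\boldsymbol\Phi}$ be the subset on which $\boldsymbol\Phi\mathbf w=\mathbf 0$. A pair has $2K$ *positions*, $p_k=\mathbf s_k$ and $p_{K+k}=\mathbf s'_k$, and we put $\mu_{K+k}=\mu_k$.

A *plan* on a set $\mathcal F\subset\mathcal E$ is a nonzero measure $\tau$ on $\mathcal F$ with $p_j\tau\le\mu_j$ for all $j$. The set $\mathcal F$ is *negligible* if $\mathcal F\subset\bigcup_jp_j^{-1}(N_j)$ for some sets with $\mu_j(N_j)=0$.

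**Lemma 1.** For every $\boldsymbol\Phi$, the following are equivalent:

(a) $\boldsymbol\Phi$ is reliable.

(b) There is no plan on $\mathcal E_{\boldsymbol\Phi}$.

(c) $\mathcal E_{\boldsymbol\Phi}$ is negligible.

If they fail, there is one coupling under which the error is bounded away from zero for all $\sigma$, even for a decoder that knows the coupling.

*Proof.* See Appendix A. □

### A. GMM Signals

**Theorem 1.** Let the $\mu_k$ be finite GMMs, with $\mathbf x_k$ nonconstant in at least one component of one source. Fix any $\boldsymbol\Phi$ and any $\kappa\in[0,\infty]$. Let $e_\kappa$ be the minimum of $2$ and of $c(I,I')$ over all confusable pairs. Then, for small $\sigma$,

$$C^{-1}\sigma^{e_\kappa}\le R_\kappa(\sigma)\le C\sigma^{e_\kappa}\log^C(1/\sigma). \tag{5}$$

Algorithm 1 attains the upper bound. In particular, $R_\kappa(\sigma)\to0$ if and only if $e_\kappa>0$.

*Proof.* See Appendix B. □

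**Corollary 1.** In Theorem 1, suppose that distinct components of each source give distinct affine supports to its side information. Then $\boldsymbol\Phi$ is reliable if and only if $\Psi$ is injective on every $V_I$.

*Proof.* See Appendix B. □

In the model of [1], this injectivity is almost surely equivalent to the necessary conditions of [1, Theorem 2]. When the side information identifies the component, those conditions are therefore sufficient under every dependence. We turn next to side information that does not identify it.

**Theorem 2.** Let $K\ge2$ and $\mathbf A_k=\mathbf I_n$, and let each source have at least two components. In component $i$ of source $k$, let $\mathbf y_k$ be a nonsingular Gaussian vector in $\mathbb R^{\ell_k}$ and

$$\mathbf x_k=\mathbf b_{k,i}+\mathbf G_{k,i}\mathbf y_k+\mathbf U_{k,i}\mathbf z_k,$$

where $\mathbf z_k\sim\mathcal N(\mathbf 0,\mathbf I_{r_k})$ is independent of $\mathbf y_k$ and $1\le r_k\le n$. Put

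$$r=\sum_kr_k,\qquad a_k=r_k+\ell_k,\qquad q=\sum_ka_k-\max_ka_k. \tag{6}$$

(a) Fix $\boldsymbol\Phi$ of rank $m\le n$. For Lebesgue-almost all parameters $(\mathbf b,\mathbf G,\mathbf U)$,

$$e_\kappa=\min\big\{2,\ (m-r-\min\{\kappa,q\})_+\big\}. \tag{7}$$

In particular, $\boldsymbol\Phi$ is reliable if and only if $m>r+q$.

(b) Suppose that $m\le n$ and each source has at least $2(mn+1)$ components. For almost all parameters, no $m\times n$ matrix has an exponent larger than (7).

*Proof.* See Appendix C. □

### B. Arbitrary Signals

Let $\mathcal E^\times$ be the part of $\mathcal E$ where $\mathbf w\ne\mathbf 0$, and put $\boldsymbol\theta=\mathbf w/\|\mathbf w\|$ there.

**Definition 1.** The *confusion dimension* $\Delta$ is the supremum of the numbers $t\ge0$ for which some plan $\tau$ on $\mathcal E^\times$ satisfies

$$\tau\big(p_j\in S,\ \|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho\big)\le\rho^t\mu_j(S) \tag{8}$$

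for all positions $j$, Borel sets $S$, unit vectors $\boldsymbol\theta_0$ and $\rho\in(0,1]$. If there is no plan on $\mathcal E^\times$, we set $\Delta=0$.

Thus $\Delta$ is the largest dimension that the direction of $\mathbf w$ can retain, whichever single position is revealed. A constant factor in (8) is immaterial, since $\tau$ can be scaled down.

**Theorem 3.** Let the $\mu_k$ be arbitrary laws with $\mathbb E\|\mathbf x_k\|^2<\infty$, and let $\boldsymbol\Phi$ have independent standard Gaussian entries.

(a) If $\mathcal E_{\mathbf I}$ is not negligible, no matrix is reliable.

(b) If $\mathcal E_{\mathbf I}$ is negligible and $m>\Delta$, then $\boldsymbol\Phi$ is reliable with probability one.

(c) If $m<\Delta$, then $\boldsymbol\Phi$ is unreliable with positive probability.

*Proof.* See Appendix D. □

**Remark 1.** The condition on $\mathcal E_{\mathbf I}$ says that the uncompressed mixture is separable. It takes the place of the trivial-intersection condition in [1], and holds automatically when $[\mathbf A_1\cdots\mathbf A_K]$ is injective. By Lemma 1, reliability depends only on the null space of $\boldsymbol\Phi$. The theorem therefore applies to every rotationally invariant random matrix of rank $m$.

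**Corollary 2.** (a) Suppose that each $\mathbf x_k$ lies almost surely in a countable union of bounded sets of upper box dimension at most $d_k$. Then $\Delta\le2\sum_kd_k-\max_kd_k$.

(b) Suppose that almost surely $\mathbf x_k=g(\mathbf y_k,\mathbf z_k)$, for some $\mathbf z_k\in\mathbb R^{r_k}$ and some $g$ in a fixed countable family of locally Lipschitz maps. Then $\Delta\le r+q$, in the notation of (6).

*Proof.* See Appendix E. □

### C. Evaluating the Threshold

Call a source *analytic* if it is a finite mixture in which component $i$ has the form $\mathbf x_k=g_{k,i}(\mathbf y_k,\mathbf z_k)$. Here $g_{k,i}$ is real-analytic on a Euclidean space, and $(\mathbf y_k,\mathbf z_k)$ has a positive density on that space.

For label tuples $I,I'$, the vector $\mathbf w$ is then an analytic function of $\boldsymbol\xi=(\mathbf y,\mathbf z,\mathbf z')$. Position $j$ corresponds to the variables $(\mathbf y_k,\mathbf z_k)$ or $(\mathbf y_k,\mathbf z'_k)$. Let $\mathbf J_j$ be the Jacobian of $\mathbf w$ with respect to all the other variables, and put

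$$\delta_j(I,I')=\max_{\boldsymbol\xi}\ \operatorname{rank}[\mathbf w(\boldsymbol\xi)\ \ \mathbf J_j(\boldsymbol\xi)]-1.$$

**Theorem 4.** For analytic sources,

$$\Delta=\max_{I,I'}\ \min_j\ \delta_j(I,I')_+. \tag{9}$$

A Gaussian $\boldsymbol\Phi$ is reliable with probability one if and only if $\mathcal E_{\mathbf I}$ is negligible and $m\ge\Delta+1$.

*Proof.* See Appendix E. □

Call the sources *self-similar* if $\mathbf s_k=\sum_{t\ge1}\beta^{-t}S_{k,t}$, where $\beta>1$ and the digits $S_{k,t}$ are independent copies of a finite-valued vector $S_k=(X_k,Y_k)$. Let $\mathcal Q$ be the set of joint laws of $(S_1,\dots,S_{2K})$ in which $S_k$ and $S_{K+k}$ both have the digit law of source $k$, and $Y_k=Y_{K+k}$. Put

$$W=\sum_k\mathbf A_k(X_k-X_{K+k}),\qquad H^*=\frac1{\log\beta}\max_{\mathcal Q}\ \min_j\ H(W\mid S_j).$$

A finite set is *separated* if, in the maximum norm, any two of its points are more than $1/(\beta-1)$ times its diameter apart.

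**Theorem 5.** For self-similar sources, suppose that the sets of possible values of each $S_k$, each $Y_k$ and $W$ are separated. Then $H^*-1\le\Delta\le H^*$.

*Proof.* See Appendix E. □

## V. EXAMPLES

*Gaussian mixtures.* Take two generic GMMs as in Theorem 2, with components of rank $d$, no side information and $n>4d$. Appendix C gives the following minimal numbers of measurements.

| Requirement | Measurements |
|---|---|
| Independent sources | $2d+1$ |
| Every dependence between the sources | $3d+1$ |
| Every pair of signals in the supports | $4d+1$ |

The middle row already applies to couplings arbitrarily close to independence in total variation. Indeed, mixing the coupling of Lemma 1 with the product law, in any fixed positive proportion, leaves an error floor.

*Cantor sources.* Take two sources in $\mathbb R^N$ with $\beta=4$, digits uniform on $\{0,1\}^N$ and no side information. Let $[\mathbf A_1\ \mathbf A_2]=\mathbf I_{2N}$, so that each source has its own random measurement matrix. The separation condition holds.

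Suppose that two fair bits $X,X'$ differ with probability $u$, and let $h$ be the binary entropy. Then $H(X-X'\mid X)=h(u)$ and $H(X-X')=h(u)+u\log2$. Subadditivity gives

$$\tfrac12\big[H(W\mid S_1)+H(W\mid S_2)\big]\le N\max_u\,[2h(u)+u\log2]=2N\log(1+\sqrt2).$$

Independent flips with the maximizing $u$ attain this value at all four positions. Hence

$$H^*=N\log_2(1+\sqrt2)\approx1.272N.$$

For sources known to be independent, Theorem 5 with $K=1$ gives $H^*=N$. Taking the four positions independent gives only $1.25N$, while Corollary 2(a) gives $1.5N$. The optimization over plans in Definition 1 is therefore needed.

## VI. CONCLUSION

We have determined how many random measurements are needed for separation when only the marginal laws of the sources are known. For arbitrary sources that are separable before compression, the threshold is the confusion dimension. For GMMs, the exponent of the error follows from finitely many rank computations.

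Two limitations remain for arbitrary sources. Theorem 3 does not decide the case $m=\Delta$, and its converse gives failure only with positive probability. Theorem 4 removes the first limitation for analytic sources, and Theorem 1 decides every matrix for GMMs.

## APPENDIX A
## PROOF OF LEMMA 1

We use four elementary facts.

**(F1)** A nonzero finite measure $\tau$ with $p_j\tau\ll\mu_j$ for all $j$ yields a plan. Restrict it to the pairs at which all $2K$ densities are at most $M$, for a large $M$, and divide by $M$.

**(F2)** Let $\nu$ be a measure on the signal space with total mass $|\nu|$ and marginals $\nu_k\le\mu_k/2$. Then

$$\pi=\nu+(1-|\nu|)^{1-K}\bigotimes_k(\mu_k-\nu_k)$$

is a coupling, and $\nu\le\pi\le\nu+2^{K-1}\bigotimes_k\mu_k$.

**(F3)** Let $\gamma_{\mathbf s}$ be the density of the observation given $\mathbf s$. Every decoder satisfies the standard two-point bound

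$$\mathbb E_{\mathbf s}\|\mathbf x-f\|^2+\mathbb E_{\mathbf s'}\|\mathbf x'-f\|^2\ge\tfrac12\|\mathbf x-\mathbf x'\|^2\int\min\{\gamma_{\mathbf s},\gamma_{\mathbf s'}\}.$$

The integral equals one if $\Psi\mathbf s=\Psi\mathbf s'$. It is bounded below by a positive constant if $\|\Psi\mathbf s-\Psi\mathbf s'\|\le C\sigma$.

**(F4)** If functions $\varphi_j\ge0$ are $\mu_j$-integrable and $\sum_j\varphi_j\circ p_j=\infty$ on a set, that set is negligible. Take $N_j=\{\varphi_j=\infty\}$.

The following duality is also the main tool for Theorem 3(b).

**Lemma 2.** Let $F\subset\mathcal E$ be nonempty and compact. Let $h_\alpha\ge0$ be a family of continuous functions on $F$, with weights $\omega_\alpha>0$. Suppose that there is no probability measure $\tau$ on $F$ and no finite $M$ such that

$$p_j(h_\alpha\tau)\le M\omega_\alpha\mu_j\quad\text{for all }\alpha,j. \tag{10}$$

Then for every $\varepsilon>0$ there are bounded continuous functions $\varphi_{\alpha j}\ge0$, only finitely many of them nonzero, with

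$$\sum_{\alpha,j}h_\alpha\cdot(\varphi_{\alpha j}\circ p_j)\ge1\ \text{ on }F,\qquad \sum_{\alpha,j}\omega_\alpha\int\varphi_{\alpha j}\,d\mu_j\le\varepsilon. \tag{11}$$

*Proof.* Denote the two sums in (11) by $G_\varphi$ and $\operatorname{cost}(\varphi)$, and put

$$\Lambda(\tau,\varphi)=\int G_\varphi\,d\tau-\varepsilon^{-1}\operatorname{cost}(\varphi).$$

Since (10) fails with $M=1/\varepsilon$, each probability measure $\tau$ has some $\varphi$ with $\Lambda(\tau,\varphi)>0$. The probability measures on $F$ form a weakly compact convex set, on which $\Lambda(\cdot,\varphi)$ is continuous. Hence there are finitely many $\varphi^1,\dots,\varphi^T$ with $\min_\tau\max_l\Lambda(\tau,\varphi^l)>0$.

The minimax theorem gives a convex combination $\varphi$ of these with $\min_\tau\Lambda(\tau,\varphi)>0$. Taking point masses, we get $\min_FG_\varphi>\varepsilon^{-1}\operatorname{cost}(\varphi)\ge0$. Dividing $\varphi$ by $\min_FG_\varphi$ proves (11). □

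*(a) implies (b).* Suppose that $\tau$ is a plan on $\mathcal E_{\boldsymbol\Phi}$, and let $\tau_{\rm L},\tau_{\rm R}$ be its marginals on $\mathbf s$ and $\mathbf s'$. Apply (F2) to $\nu=(\tau_{\rm L}+\tau_{\rm R})/4$. Under the resulting coupling, (F3) bounds the error of every decoder below by

$$\tfrac18\int\|\mathbf x-\mathbf x'\|^2d\tau>0.$$

This also proves the last assertion of the lemma.

*(b) implies (c).* The set $\mathcal E_{\boldsymbol\Phi}$ is a countable union of compact sets. On each of them, apply Lemma 2 with the single function $h=1$ and $\varepsilon=2^{-l}$. Sum the resulting functions over $l$ and use (F4). A countable union of negligible sets is negligible.

*(c) implies (a).* Choose compact sets $T_k$, disjoint from $N_k\cup N_{K+k}$, with $\mu_k(T_k)\ge1-\varepsilon$. The map $\Psi$ is injective on $T=\prod_kT_k$, so its inverse there is uniformly continuous. Every coupling gives $T$ mass at least $1-K\varepsilon$.

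Let $\hat{\mathbf s}\in T$ be a measurably chosen minimizer of the residual. If $\mathbf s\in T$, then $\|\Psi\hat{\mathbf s}-\Psi\mathbf s\|\le2\|\mathbf n\|$. Thus $\hat{\mathbf s}\to\mathbf s$ in probability, uniformly on $T$. Projecting $\hat{\mathbf x}$ onto the centered ball of radius $M$ gives

$$\limsup_{\sigma\to0}R(\sigma)\le8M^2K\varepsilon+2\sup_\pi\mathbb E\big[\|\mathbf x\|^2;\ \|\mathbf x\|>M\big].$$

The variable $\|\mathbf x\|^2=\sum_k\|\mathbf x_k\|^2$ is uniformly integrable over all couplings. Let $\varepsilon\to0$ and then $M\to\infty$. □

## APPENDIX B
## PROOFS OF THEOREM 1 AND COROLLARY 1

*Lower bound.* The product law satisfies (3). Under this law, reveal the labels and all Gaussian coordinates except one along which $\mathbf x$ varies. The remaining scalar Gaussian problem shows that $R_\kappa(\sigma)\ge\sigma^2/C$.

Now fix a confusable pair, and write $L=L(I,I')$ and $c=c(I,I')$. Draw $(\mathbf s,\mathbf s')$ uniformly from a small ball in $L$ on which $\|\mathbf x-\mathbf x'\|$ is bounded away from zero. Perturb each of the $2K$ positions independently, uniformly over a ball of radius $\sigma$ within its affine support. Call the resulting law $\tau$. For small $\sigma$, on its support we have

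$$\|\mathbf x-\mathbf x'\|\ge1/C,\qquad\|\Psi\mathbf s-\Psi\mathbf s'\|\le C\sigma.$$

Before the perturbation, position $j$ falls in any ball of radius $\sigma$ with probability at most $C\sigma^{\dim p_j(L)}$. After it, the position has density at most $C\sigma^{-c_j}$ and stays in a fixed bounded set. The Gaussian density on its support is bounded below on that set. The same argument applies to $\mathbf s$ and $\mathbf s'$ as a whole. Hence

$$p_j\tau\le C\sigma^{-c_j}\mu_j,\qquad\tau_{\rm L}\le C\sigma^{-c_{\rm L}}\bigotimes_k\mu_k,\qquad\tau_{\rm R}\le C\sigma^{-c_{\rm R}}\bigotimes_k\mu_k.$$

Put $\nu=\varepsilon\sigma^c(\tau_{\rm L}+\tau_{\rm R})$, where $\varepsilon$ is a small constant. By (4), its marginals are at most $\mu_k/2$, and $\nu\le\frac12\sigma^{-\kappa}\bigotimes_k\mu_k$ when $\kappa$ is finite.

If $\kappa>0$, the coupling in (F2) is therefore admissible for small $\sigma$. If $\kappa=0$, the product law itself dominates $\nu$. In both cases, (F3) gives $R_\kappa(\sigma)\ge\sigma^c/C$.

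*Upper bound.* If $e_\kappa=0$, the bound follows from the truncation in step 3. Suppose that $e_\kappa>0$. Then $\Psi$ is injective on each $V_I$, since otherwise $(I,I)$ would be confusable with all codimensions zero.

By linear algebra, there is a constant $C_0$ with the following two properties for small $\sigma$:

- If $\mathbf s\in V_I$ and $\|\mathbf n\|\le\eta$, then $\|\hat{\mathbf s}_I-\mathbf s\|\le C_0\eta$.
- If $(\mathbf s,\mathbf s')\in V_I\times V_{I'}$ and $\|\Psi\mathbf s-\Psi\mathbf s'\|\le2\eta$, then $L(I,I')$ is nonempty and lies within $C_0\eta$ of $(\mathbf s,\mathbf s')$.

Take $B>C_0$. Given an admissible coupling, draw the labels independently from their conditional laws given the respective $\mathbf s_k$. Each labeled source then has its prescribed law, and (3) also holds for the labeled joint law.

Call an outcome good if $\|\mathbf n\|\le\eta$, $\|\mathbf x\|\le\log(1/\sigma)$, and $\mathbf s$ is farther than $(B+C_0)\eta$ from every exceptional subspace of its own $V_I$.

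On a good outcome, $\hat{\mathbf s}_I$ survives step 2. Let $\hat{\mathbf s}_{I'}$ be any survivor. Their images under $\Psi$ differ by at most $2\eta$, so the pair lies within $C_0\eta$ of $L(I,I')$. If $(I,I')$ were confusable, one of the two fits would have been discarded. Therefore $L(I,I')$ lies in the diagonal, and the output is within $3C_0\eta$ of $\mathbf x$.

A Gaussian law gives mass $O(\eta^d)$ to the $O(\eta)$-neighborhood of an affine subspace of codimension $d$ in its support. The neighborhood of an exceptional subspace thus has probability $O(\eta^{c_j})$ if it comes from position $j$. Otherwise, by (3), it has probability $O(\sigma^{-\kappa}\eta^{c_{\rm L}})$ or $O(\sigma^{-\kappa}\eta^{c_{\rm R}})$. By the choice of that subspace, its probability is at most $C\sigma^{e_\kappa}\log^C(1/\sigma)$.

The other two bad events have probabilities smaller than every power of $\sigma$, uniformly over couplings. The same holds for $\mathbb E[\|\mathbf x\|^2;\|\mathbf x\|>\log(1/\sigma)]$. Since the output has norm at most $\log(1/\sigma)$, this proves (5). □

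*Proof of Corollary 1.* If $i_k\ne i'_k$, the intersection of the two supports of $\mathbf y_k$ is a proper subset of at least one of them. So every confusable pair with $I\ne I'$ has some $c_j\ge1$. The pair $(I,I)$ is confusable exactly when $\Psi$ is not injective on $V_I$, and then $c(I,I)=0$. □

## APPENDIX C
## PROOF OF THEOREM 2

*(a)* For almost all parameters, each $\mathbf U_{k,i}$ has full column rank, so $(\mathbf y_k,\mathbf z_k)$ are affine coordinates on $V_{k,i}$. Fix $I,I'$ and let $D=\{k:i_k\ne i'_k\}$. With primes marking the parameters of $I'$, the space $L(I,I')$ is defined by

$$\boldsymbol\Phi\Big[\sum_{k\in D}\big(\mathbf b_k-\mathbf b'_k+(\mathbf G_k-\mathbf G'_k)\mathbf y_k+\mathbf U_k\mathbf z_k-\mathbf U'_k\mathbf z'_k\big)+\sum_{k\notin D}\mathbf U_k(\mathbf z_k-\mathbf z'_k)\Big]=\mathbf 0. \tag{12}$$

For $k\notin D$, treat $\mathbf z_k-\mathbf z'_k$ as one vector of unknowns. Then (12) has $m$ equations in

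$$N_D=r+\sum_{k\in D}a_k$$

unknowns. Since $\boldsymbol\Phi$ is onto, the coefficient matrix is a surjective linear function of the parameters. The same is true of the augmented matrix when $D\ne\emptyset$. Outside a proper algebraic set of parameters, all their submatrices therefore have full rank.

If $D=\emptyset$, the pair is confusable exactly when $m<r$, and then $c(I,I')=0$.

If $D\ne\emptyset$, the system is solvable exactly when $m\le N_D$. In that case, the projection of its solution set onto a group of variables has codimension $(m-N')_+$, where $N'$ is the number of unknowns left free. The values of $N'$ are:

- $N_D-a_k$ for a position of a source $k\in D$;
- $N_D$ for a position of a source $k\notin D$;
- $r$ for the whole of $\mathbf s$, or the whole of $\mathbf s'$.

Every confusable pair with $D\neq\emptyset$ thus has

$$c(I,I')=\Big(m-r-\min\Big\{\kappa,\ \sum_{k\in D}a_k-\max_{k\in D}a_k\Big\}\Big)_+. \tag{13}$$

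This expression is smallest when $D=\{1,\dots,K\}$. Write $N=r+\sum_ka_k$ for the corresponding $N_D$.

If $m\le N$, such a pair is indeed confusable. The space $L(I,I')$ has dimension $N-m$. For generic parameters, the $Kn$ equations $\mathbf x=\mathbf x'$ have either no solution or a solution space of dimension $N-Kn<N-m$. This proves (7) when $m\le N$.

If $m>N$, no pair is confusable and $e_\kappa=2$. This agrees with (7), because then $m-r-q\ge1+\max_ka_k\ge2$.

*(b)* The zero matrix has exponent zero. Any other matrix can be replaced by $m'\le m$ linearly independent rows with the same null space, which leaves $e_\kappa$ unchanged.

Choose $mn+1$ pairs $(I,I')$ with $D=\{1,\dots,K\}$, using disjoint components. Let $P$ be the total number of parameters. For a fixed matrix of full row rank $m'$, the rank conditions in (a) fail for one pair only on a proper algebraic subset of that pair's parameters. They fail for all the pairs only on a set of dimension at most $P-mn-1$.

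Allowing the matrix to vary gives a semialgebraic set of dimension at most $P-mn-1+m'n<P$. Its projection onto the parameters also has dimension less than $P$ [19], and so is Lebesgue null.

Thus, for almost all parameters, every matrix satisfies the rank conditions for at least one pair. If $m\le N$, that pair is confusable, and (13) with $m'$ in place of $m$ bounds the exponent by (7). If $m>N$, the value in (7) is $2$ and there is nothing to prove. □

## APPENDIX D
## PROOF OF THEOREM 3

Part (a) follows from Lemma 1, since $\mathcal E_{\mathbf I}\subset\mathcal E_{\boldsymbol\Phi}$.

*(b)* The set $\mathcal E^\times$ is a countable union of compact sets. By Lemma 1, it suffices to show that $F\cap\mathcal E_{\boldsymbol\Phi}$ is almost surely negligible for each nonempty compact $F\subset\mathcal E^\times$.

For each $\rho\in\{1,\frac12,\frac14,\dots\}$, choose a finite $\rho$-net of the unit sphere. List all the resulting centers and radii as $(\boldsymbol\theta_\alpha,\rho_\alpha)$, $\alpha\ge1$. Let $h_\alpha\in[0,1]$ be a continuous function of $\boldsymbol\theta$ that equals one within distance $2\rho_\alpha$ of $\boldsymbol\theta_\alpha$ and vanishes beyond distance $3\rho_\alpha$. Put $\omega_\alpha=\rho_\alpha^m$, and add $h_0=1$ with $\omega_0=1$.

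Every ball of radius $\rho\le1$ on the sphere lies in a set $\{h_\alpha=1\}$ with $\rho\le\rho_\alpha<2\rho$. A measure satisfying (10) would therefore, after scaling, satisfy (8) with $t=m$. This is impossible, because $m>\Delta$.

Apply Lemma 2 with $\varepsilon=2^{-l}$ and sum over $l\ge1$. We obtain nonrandom Borel functions $\varphi_{\alpha j}$, with values in $[0,\infty]$, such that

$$\sum_{\alpha,j}h_\alpha\cdot(\varphi_{\alpha j}\circ p_j)=\infty\ \text{ on }F,\qquad\sum_{\alpha,j}\omega_\alpha\int\varphi_{\alpha j}\,d\mu_j\le1. \tag{14}$$

Fix an integer $M\ge1$. Put $\chi_0=1$, and for $\alpha\ge1$ let $\chi_\alpha$ be the indicator of $\|\boldsymbol\Phi\boldsymbol\theta_\alpha\|\le3M\rho_\alpha$. Since $\boldsymbol\Phi\boldsymbol\theta_\alpha$ is standard Gaussian in $\mathbb R^m$, we have $\mathbb E\chi_\alpha\le(3M)^m\omega_\alpha$. By (14), the functions

$$\varphi_j^{\boldsymbol\Phi}=\sum_\alpha\chi_\alpha\varphi_{\alpha j}$$

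are almost surely $\mu_j$-integrable.

Suppose that $\|\boldsymbol\Phi\|\le M$. At a point of $F\cap\mathcal E_{\boldsymbol\Phi}$ we have $\boldsymbol\Phi\boldsymbol\theta=\mathbf 0$, so $h_\alpha>0$ implies $\chi_\alpha=1$. Hence $\sum_j\varphi_j^{\boldsymbol\Phi}\circ p_j=\infty$ on that set, and it is negligible by (F4). Taking the union over $M$ proves (b).

*(c)* Choose a plan $\tau$ satisfying (8) with some $t>m$. Restrict it to a compact set $F\subset\mathcal E^\times$ of mass $a>0$.

For each $j$, disintegrate $\tau=\int\tau_{j,s}\,d\mu_j(s)$, where $\tau_{j,s}$ lives on $\{p_j=s\}$ and has mass at most one. Apply (8) to a countable dense family of balls. For $\mu_j$-almost every $s$, this gives

$$\tau_{j,s}(\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho)\le C\rho^t\quad\text{for all }\boldsymbol\theta_0\text{ and }\rho>0. \tag{15}$$

For positive integers $\lambda$, define

$$g_\lambda(\boldsymbol\theta)=(1+\lambda)^{m/2}\exp\big(-\tfrac\lambda2\|\boldsymbol\Phi\boldsymbol\theta\|^2\big).$$

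Gaussian integration gives $\mathbb Eg_\lambda(\boldsymbol\theta)=1$. With $u=\boldsymbol\theta^T\boldsymbol\theta'$, it also gives

$$\mathbb E\,g_\lambda(\boldsymbol\theta)g_\lambda(\boldsymbol\theta')=\Big(1-\frac{\lambda^2u^2}{(1+\lambda)^2}\Big)^{-m/2}\le2^{m/2}\big(\min_\pm\|\boldsymbol\theta\pm\boldsymbol\theta'\|\big)^{-m}. \tag{16}$$

The random measure $\tau_\lambda=g_\lambda\tau$ has marginal densities $Z_j(s)=\int g_\lambda\,d\tau_{j,s}$ with respect to $\mu_j$. Summing (16) over dyadic distances and using (15), we find

$$\mathbb E\int Z_j^2\,d\mu_j\le C\sum_{l\ge0}2^{l(m-t)}\le C_1,$$

uniformly in $\lambda$.

The total mass $\tau_\lambda(F)=\int Z_1\,d\mu_1$ thus has mean $a$ and second moment at most $C_1$. By the Paley–Zygmund and Markov inequalities, there are $\varepsilon>0$ and $M<\infty$, independent of $\lambda$, such that

$$\tau_\lambda(F)\ge a/2,\qquad\max_j\|Z_j\|_{L^2(\mu_j)}\le M \tag{17}$$

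with probability at least $\varepsilon$. Consequently, with probability at least $\varepsilon$, (17) holds for infinitely many $\lambda$.

Fix such a $\boldsymbol\Phi$. Along those $\lambda$, the masses are at most $M$, so a subsequence of $\tau_\lambda$ converges weakly on $F$ to a measure $\tau_\infty$ of mass at least $a/2$. This measure lives on $\mathcal E_{\boldsymbol\Phi}$, because $g_\lambda\to0$ uniformly wherever $\|\boldsymbol\Phi\boldsymbol\theta\|$ is bounded away from zero.

For every bounded continuous $\varphi$, (17) gives

$$\Big|\int\varphi\circ p_j\,d\tau_\infty\Big|\le M\|\varphi\|_{L^2(\mu_j)}.$$

Hence $p_j\tau_\infty\ll\mu_j$ for all $j$. By (F1), there is a plan on $\mathcal E_{\boldsymbol\Phi}$, and Lemma 1 shows that $\boldsymbol\Phi$ is unreliable. □

## APPENDIX E
## PROOFS OF COROLLARY 2 AND THEOREMS 4 AND 5

All upper bounds on $\Delta$ follow from one observation.

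**Lemma 3.** Let $d\ge0$. Suppose that, apart from a negligible set, $\mathcal E^\times$ is a countable union of Borel sets $\mathcal F$ with the following property. For some position $j$, depending on $\mathcal F$, every set $\boldsymbol\theta(\mathcal F\cap\{p_j=s\})$ has Hausdorff dimension at most $d$. Then $\Delta\le d$.

*Proof.* A plan satisfying (8) gives positive mass to some $\mathcal F$. So does some $\tau_{j,s}$ satisfying (15). By the mass distribution principle [16], the corresponding set of directions has dimension at least $t$. □

*Proof of Corollary 2.* In (a), we may take the given sets to be closed. Fix a position whose source has the largest $d_k$. The direction $\boldsymbol\theta$ is a locally Lipschitz function of the other $2K-1$ source vectors. These range over a countable union of sets of upper box dimension at most $2\sum_kd_k-\max_kd_k$.

In (b), fix $\mathbf s_k$ for a source with the largest $a_k$. The remaining parameters are $\mathbf z'_k$ and, for $l\ne k$, the triples $(\mathbf y_l,\mathbf z_l,\mathbf z'_l)$. Their total dimension is $r+q$. □

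*Proof of Theorem 4.* Outside a null set, choose a label and a latent vector for each $\mathbf s_k$ as Borel functions of $\mathbf s_k$. Split $\mathcal E^\times$ according to $(I,I')$. Fixing position $j$ then fixes its variables.

On $\{\mathbf w\ne\mathbf 0\}$, the derivative of $\boldsymbol\theta$ in the remaining variables has rank

$$\operatorname{rank}[\mathbf w\ \ \mathbf J_j]-1\le\delta_j(I,I').$$

A smooth map whose derivative has rank at most $d$ everywhere has an image of Hausdorff dimension at most $d$ [20, Theorem 3.4.3]. Lemma 3 now gives the upper bound in (9).

Conversely, fix $(I,I')$ with $d=\min_j\delta_j(I,I')\ge1$. By analyticity, there is a point $\boldsymbol\xi_0$ at which $\mathbf w\ne\mathbf 0$ and all $2K$ ranks are maximal. Take a small box around $\boldsymbol\xi_0$. For each $j$, there are $d$ variables outside position $j$ in which $\boldsymbol\theta$ is bi-Lipschitz, uniformly in the other variables.

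Let $\tau$ be the image in $\mathcal E^\times$ of Lebesgue measure on this box. By Fubini's theorem,

$$\tau(p_j\in S,\ \|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho)\le C\rho^d\,(p_j\tau)(S).$$

The input densities are positive, so $p_j\tau\ll\mu_j$. The restriction in (F1) therefore gives (8) with $t=d$, which proves (9).

It remains to treat $1\le m\le d$. Each $\mathbf J_j(\boldsymbol\xi_0)$ has rank at least $m$ modulo $\mathbf w(\boldsymbol\xi_0)$. A generic matrix $\boldsymbol\Phi_0$ annihilating $\mathbf w(\boldsymbol\xi_0)$ thus makes every $\boldsymbol\Phi_0\mathbf J_j(\boldsymbol\xi_0)$ surjective.

For every $\boldsymbol\Phi$ near $\boldsymbol\Phi_0$, the implicit function theorem gives a nonempty manifold of solutions of $\boldsymbol\Phi\mathbf w=\mathbf 0$ near $\boldsymbol\xi_0$. Its projection onto the variables of each position is a submersion. Surface measure on a small piece therefore yields a measure on $\mathcal E_{\boldsymbol\Phi}$ whose marginals are absolutely continuous with respect to the $\mu_j$. By (F1) and Lemma 1, an open set of matrices is unreliable. Together with Theorem 3, this completes the proof. □

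*Proof of Theorem 5.* By the separation condition, two expansions that first differ at digit $T$ are at least $\beta^{-T}/C$ apart. In particular, $\mathbf s_k$, $\mathbf y_k$ and $\mathbf w$ determine their digits.

Fix $\varepsilon>0$. Outside a negligible set, the digit frequencies at every position converge to the prescribed laws. Every limit point of the joint empirical law of the first $T$ digits then belongs to $\mathcal Q$. For some $j$, the empirical conditional entropy of $W$ given $S_j$ is therefore at most $(H^*+\varepsilon)\log\beta$ for infinitely many $T$. Let $\mathcal F_j$ be the set where this happens.

Given position $j$, the method of types [21] allows at most $(T+1)^C\beta^{T(H^*+\varepsilon)}$ such words $(W_1,\dots,W_T)$. Each word determines $\mathbf w$ to within $C\beta^{-T}$. Covering by these sets for all large $T$ shows that $\mathbf w$, and hence $\boldsymbol\theta$, ranges over a set of Hausdorff dimension at most $H^*+\varepsilon$. Lemma 3 gives $\Delta\le H^*$.

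For the lower bound, we may assume that $H^*>1+\varepsilon$. Draw the digit tuples independently from a maximizing law in $\mathcal Q$. The resulting measure $\tau$ has marginals $\mu_j$, and $\mathbf w\ne\mathbf 0$ almost surely because $W$ is nonconstant. By the strong law of large numbers, there are a constant $C$ and a set of positive $\tau$-measure on which

$$\prod_{t\le T}P(W_t\mid S_{j,t})\le C\beta^{-T(H^*-\varepsilon)}\quad\text{for all }T,j.$$

Restrict $\tau$ to this set. By the separation condition, its conditional measures $\tau_{j,s}$ give mass at most $C\rho^{H^*-\varepsilon}$ to the event that $\mathbf w$ lies in a given ball of radius $\rho$. Since $\mathbf w$ is bounded, the event $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho$ is covered by $C/\rho$ such balls. Thus (8) holds with $t=H^*-1-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. □

## REFERENCES

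[1] Z. Sabetsarvestani, F. Renna, F. Kiraly, and M. Rodrigues, "Source separation with side information based on Gaussian mixture models with application in art investigation," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] N. Deligiannis, J. F. C. Mota, B. Cornelis, M. R. D. Rodrigues, and I. Daubechies, "Multi-modal dictionary learning for image separation with application in art investigation," *IEEE Trans. Image Process.*, vol. 26, 2017.

[3] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] D. Stotz, E. Riegler, E. Agustsson, and H. Bölcskei, "Almost lossless analog signal separation and probabilistic uncertainty relations," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler, "Lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

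[6] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[7] F. Renna, R. Calderbank, L. Carin, and M. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[8] F. Renna et al., "Classification and reconstruction of high-dimensional signals from low-dimensional features in the presence of side information," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[10] Y. M. Lu and M. N. Do, "A theory for sampling signals from a union of subspaces," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[11] M. B. McCoy and J. A. Tropp, "Sharp recovery bounds for convex demixing, with applications," *Found. Comput. Math.*, vol. 14, 2014.

[12] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conference*, 1997.

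[13] S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien, "Additive decoders for latent variables identification and Cartesian-product extrapolation," in *Proc. NeurIPS*, 2023, arXiv:2307.02598.

[14] H. G. Kellerer, "Duality theorems for marginal problems," *Z. Wahrsch. Verw. Gebiete*, vol. 67, 1984.

[15] J. D. Howroyd, "On dimension and on the existence of sets of finite positive Hausdorff measure," *Proc. London Math. Soc.*, vol. 70, 1995.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[17] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[18] Y. Kohayakawa, S. J. Lee, V. Rödl, and W. Samotij, "The number of Sidon sets and the maximum size of Sidon sets contained in a sparse random set of integers," *Random Structures Algorithms*, vol. 46, 2015.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

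[20] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[21] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
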